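# Universality of the Two-Sided Ramping Polytope When the Start-Up Limit Exceeds One Ramp Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of the schedules of one generator with production limits $\ell$ and $u$, ramp limit $\delta$ in both directions, and start-up and shut-down limit $\bar u$. We show that this polytope is universal as soon as $\bar u>\ell+\delta$. For a large enough horizon and capacity $u$, every rational polytope is affinely isomorphic to a face of a coordinate section, and every nonzero integer vector occurs as the coefficients of consecutive production variables in a facet. With the capacity as part of the input, testing membership is P-complete. For every fixed generator with $\ell+\delta<\bar u<u-\delta$, facet coefficients grow exponentially with the horizon. If $\bar u-\ell$ and $u-\bar u$ are both at least $180\delta$, then the facets of that one generator contain every integer coefficient pattern. The threshold is exact: for $\bar u\le\ell+\delta$, the production coefficients of every facet can be scaled to $0$ and $\pm1$.

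**Keywords:** Ramping, unit commitment, convex hull, facets, universality, separation

## 1 Introduction

This paper concerns the inequalities needed to describe a generator whose output can neither rise nor fall quickly. We use the model of Damcı-Kurt, Küçükyavuz, Rajan and Atamtürk (2016), with their ramp-up and ramp-down constraints imposed together.

There are $n\ge2$ periods. An operating generator produces between $\ell$ and $u$, and its output changes by at most $\delta$ between consecutive operating periods. It produces at most $\bar u$ just after a start-up and just before a shut-down. The variable $p_t$ is the output in period $t$. The binary variables $x_t$, $s_t$ and $z_t$ indicate operation, start-up and shut-down. A *schedule* is a solution of

$$
\begin{aligned}
&\ell x_t\le p_t\le ux_t, && t=1,\dots,n,\\
&s_t-z_t=x_t-x_{t-1},\quad s_t\le x_t,\quad s_t\le 1-x_{t-1}, && t=2,\dots,n,\\
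&p_t-p_{t-1}\le \bar u s_t+\delta x_{t-1}, && t=2,\dots,n,\\
&p_{t-1}-p_t\le \bar u z_t+\delta x_t, && t=2,\dots,n.
\end{aligned}
\tag{1}
$$

We assume that $0\le\ell\le\bar u\le u$ and $0<\delta\le u-\ell$, and we eliminate $z$ by the equations. The *ramping polytope* $\mathcal P_n\subset\mathbb R^{3n-1}$ is the convex hull of the schedules $(p,x,s)$. A *coordinate section* is obtained by fixing the values of some variables.

### 1.1 Motivation

Strong formulations of unit commitment are largely built from facets of single-generator polytopes. Explicit descriptions are known for minimum up and down times (Rajan and Takriti, 2005), and for start-up and shut-down limits without ramping (Gentile et al., 2017). With ramping, optimization remains polynomial (Frangioni and Gentile, 2006), and there are polynomial extended formulations (Knueven et al., 2018; Guan et al., 2018). It is therefore natural to hope for a description in the original variables by a few combinatorial families of inequalities.

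Damcı-Kurt et al. (2016) treat the two ramping directions separately. They obtain the two-period hulls and several exponential families, separated by path computations, and they leave longer horizons open. Three-period hulls are given by Liu and Rajan (2015) and Pan and Guan (2016). Pan and Guan (2017) present descriptions for arbitrary horizons of the one-sided polytopes and of two special two-sided cases, all with $\bar u\le\ell+\delta$. Recent studies also work in this range (Tian et al., 2026; Elgersma et al., 2026).

Our starting point is an irregularity that Damcı-Kurt et al. noticed outside this range. For $\bar u>\ell+\delta$, their inequality (17) and their Example 1 have production coefficients of unequal magnitude. Although $\bar u\le\ell+\delta$ is typical of industrial data, any generator with a fixed $\bar u>\ell$ leaves that range when the periods, and hence $\delta$, become small enough. We show that, for the two-sided polytope, the irregularity has no limit.

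- **Universality.** If $\bar u>\ell+\delta$ and $n$ and $u$ are large enough, then sections of $\mathcal P_n$ have arbitrary rational polytopes as faces (Theorem 1). Membership is P-complete when $u$ is part of the input (Corollary 2).
- **Exponential coefficients.** Every fixed generator with $\ell+\delta<\bar u<u-\delta$ has facets whose coefficients contain a geometric progression of length $\Omega(n)$ (Theorem 2).
- **Arbitrary coefficients.** Every fixed generator with $\ell+180\delta\le\bar u\le u-180\delta$ has facets containing any prescribed integer vector, on a horizon linear in its encoding length (Theorem 3).

Proposition 1 confirms that no such coefficients occur for $\bar u\le\ell+\delta$.

Universality theorems are known for traveling salesman polytopes (Billera and Sarangarajan, 1996), three-way transportation polytopes (De Loera and Onn, 2006) and local marginal polytopes (Průša and Werner, 2015). From the last two works we borrow the general idea of generating coefficients by copying and doubling. The difficulty here is that (1) has only four parameters and no graph in which to encode an instance. We encode it in the pattern of tight two-period inequalities.

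Section 2 describes the faces obtained in this way. Section 3 proves universality, and Section 4 treats fixed generators.

## 2 Faces Defined by Two-Period Inequalities

### 2.1 Levels and Runs

Put
$$q_t=\frac{p_t-\ell x_t}{\delta},\qquad V=\frac{\bar u-\ell}{\delta},\qquad U=\frac{u-\ell}{\delta},\qquad y_t=x_t-s_t .$$
We call $q_t$ the *level*. Replacing $p$ by $q$ multiplies all production coefficients of an inequality by $\delta$. *Step* $t$ is the transition from period $t-1$ to period $t$. In a schedule, $y_t=1$ exactly when the generator operates on both sides of step $t$.

A *run* is a schedule whose operating periods form one interval. Its levels lie in $[0,U]$ and change by at most $1$ within the interval. They are at most $V$ after a start-up and before a shut-down. Every schedule is the sum of its runs, and zero is a schedule.

The polytope $\mathcal P_n$ is full-dimensional. Indeed, the runs containing period $1$ or period $n$ give $2n-1$ linearly independent vectors $(x,s)$, and the runs containing both have an $n$-dimensional set of level vectors.

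In these variables, the two-period inequalities (3) and (18) of Damcı-Kurt et al. (2016) read
$$q_t-q_{t-1}\le Vs_t+y_t, \tag{2}$$
$$q_{t-1}-q_t\le Vz_t+y_t. \tag{3}$$
Their validity follows by checking the four values of $(x_{t-1},x_t)$.

### 2.2 Plans

A *plan* declares each step to be a *lift* or a *drop*, and to be *rigid* or *loose*. It also has a reference sequence $o_1,\dots,o_n$, which rises by one at each lift and falls by one at each drop. The *offset* of a run in an operating period is $q_t-o_t$.

We require equality in (2) at rigid lifts and in (3) at rigid drops. We also require $s_t=z_t=0$, except that the plan may release one of these two variables at a rigid step. That step is then a *source* or a *sink*. The equality in (2) or (3) fixes the level of any run that starts or stops there, as shown in Table 1.

**Table 1: Sources and sinks at step $t$.**

| Type | Step | Released variable | Forced level | Offset |
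|---|---|---|---|---|
| low source | rigid drop | $s_t$ | $q_t=0$ | $-o_t$ |
| high source | rigid lift | $s_t$ | $q_t=V$ | $V-o_t$ |
| low sink | rigid lift | $z_t$ | $q_{t-1}=0$ | $-o_{t-1}$ |
| high sink | rigid drop | $z_t$ | $q_{t-1}=V$ | $V-o_{t-1}$ |

Finally, we require $x_n=0$ and, unless stated otherwise, $x_1=0$. Each requirement makes a homogeneous valid inequality tight. Together they define a face $F$ of $\mathcal P_n$ containing zero. The runs in $F$ are called *admissible*.

At a loose step, define the *gain*
$$\xi_t=q_t-q_{t-1}-(o_t-o_{t-1})y_t .$$
This is a linear function. On an admissible run, it is the change of offset if the run is operating, and zero otherwise.

**Lemma 1.** *Fix a plan.*

*(a) Every point of $F$ is a nonnegative combination of admissible runs. Every such combination of total weight at most one lies in $F$.*

*(b) An admissible run starts at a source, or in period 1 if this is allowed, and stops at a sink, with the offsets in Table 1. In between, its offset is unchanged at rigid steps. It gains an amount in $[0,2]$ at each loose drop and an amount in $[-2,0]$ at each loose lift. Conversely, any such sequence of offsets defines an admissible run, provided its levels lie in $[0,U]$.*

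*(c) If two points of $F$ agree in $(x,s)$, then their increments $q_t-q_{t-1}$ agree at rigid steps. At loose steps, the increments differ by the difference of the gains.*

*Proof.* A nonnegative combination of runs satisfies a homogeneous valid inequality with equality only if each run of positive weight does. Together with $0\in F$, this gives (a).

For a run operating on both sides of a step, equality in (2) raises the level by one, and equality in (3) lowers it by one. At a loose step, the level may change by any amount in $[-1,1]$. This gives (b). Part (c) follows from the equalities at rigid steps and the definition of $\xi_t$. □

When $V>1$, we write
$$\beta=\lceil V\rceil-1\ge1,\qquad \varepsilon=V-\beta\in(0,1].$$
A rigid lift from $o_{t-1}=\beta-1\ge0$ to $o_t=\beta$ can then start a run at offset $\varepsilon$ while an older run remains at offset $0$. Thus a new run can be placed strictly above an old one. Theorems 1 and 2 rest on this fact.

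## 3 Universality of the Multi-Period Ramping Polytope

### 3.1 Faces of Coordinate Sections

**Theorem 1.** *Let $\bar u>\ell+\delta$. Let $c\in\mathbb Z^k$ be nonzero, and let $Q=\operatorname{conv}\{d^1,\dots,d^N\}$, where $d^i\in\mathbb Z^k$ and $c^\top d^i=0$. There is a horizon $n$, bounded by a polynomial in $k$, $N$, $\max_i\|d^i\|_\infty$ and $V$, such that the following holds for every $u\ge\bar u+n\delta$.*

*One can fix all variables except the outputs of $k$ consecutive periods so that the resulting section $S\subset\mathbb R^k$ of $\mathcal P_n$ satisfies*
$$\operatorname{argmax}\{c^\top p:p\in S\}\ \supseteq\ \bar p+\mu Q$$
*for some $\bar p\in\mathbb R^k$ and $\mu>0$. If all entries of $c$ are positive, then equality holds.*

We represent each $d^i$ by an assignment problem between start-ups and shut-downs that has exactly two optimal assignments. The weights with which the two are mixed become the coefficients of a convex combination of the $d^i$.

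*Proof.* **Step 1: the data.** For $d\in\mathbb R^k$, let
$$\Delta d=(d_1,\ d_2-d_1,\ \dots,\ d_k-d_{k-1},\ -d_k)\in\mathbb R^{k+1}.$$
Choose positive numbers $\omega_1,\dots,\omega_{k+1}$ with $\omega_{r+1}-\omega_r=c_r$. Then $\omega^\top\Delta d=-c^\top d$. Let $v_1<\dots<v_m$ be the distinct values of the $\omega_r$, and put $v_{m+1}=v_m+1$.

With $E=1+2k\max_i\|d^i\|_\infty$, define the positive integers
$$g^i_j=E+\sum_{r:\,\omega_r=v_j}(\Delta d^i)_r,\qquad j=1,\dots,m.$$
We have $\sum_{j\le m} g^i_j=mE$ and $\sum_{j\le m}v_jg^i_j=E\sum_{j\le m}v_j$ for every $i$. Hence a single number $v_0<0$ satisfies
$$\varepsilon v_0+2\sum_{j=1}^m v_jg^i_j+(2-\varepsilon)v_{m+1}=0\qquad(i=1,\dots,N). \tag{4}$$
Put $Z=N(mE+1)$, $M=Z+k+1$ and $T=Z+(m+2)M$.

**Step 2: the plan.** There are $T$ loose steps. All are drops, and each has a *price*. The price $0$ occurs $Z$ times, and each of $v_0,\dots,v_{m+1}$ occurs $M$ times. We say that a run *buys* $\xi_t$ at step $t$. The *cost* of a point is the sum of its gains multiplied by their prices.

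The sources and sinks are divided into groups. First come $m+3$ *buffers*, one for each price. Then come $N$ *ladders*, one for each $d^i$. Group $\gamma$ has base offset $b_\gamma=-(2T+2)\gamma$, and *relative* offsets are measured from this base. The plan has three phases.

1. The sources are placed group by group. A buffer has one low source at relative offset $0$. Ladder $i$ has $m+2$ sources, appearing in the order $m+2,m+1,\dots,1$. Source $m+2$ is low and has relative offset $0$. The others are high and have relative offset $\varepsilon$. One drop of price $0$ lies between sources $m+2$ and $m+1$. For $j\le m$, exactly $g^i_j$ such drops lie between sources $j+1$ and $j$.

2. The remaining $(m+2)M$ loose drops are placed consecutively. The first $k+1$ have prices $\omega_1,\dots,\omega_{k+1}$. We call them the *window steps*, and the $k$ periods between them the *window*.

3. All sinks are low and are placed in increasing order of offset. Each ladder has sinks $j=0,\dots,m+1$ at relative offsets $2M(j+1)$. The buffer for price $v$ has one sink, at relative offset
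$$2\cdot\#\{\text{steps of price less than }v\}+\#\{\text{steps of price }v\}.$$

We connect these events by rigid steps. From the first source of group $\gamma$ until the first source of the next group, we keep $o_t+b_\gamma\ge0$. For the last group, we do so until the end of Phase 2.

This is possible because the low source needs $o_t+b_\gamma=0$, a high source needs a lift of this quantity from $\beta-1\ge0$ to $\beta$, and loose drops can be preceded by equally many rigid lifts. In Phase 3, we descend by rigid drops to each sink in turn. The sink offsets are distinct integers, so each is reached. The total number of steps is polynomial, as claimed.

Offsets never decrease along an admissible run. A run from group $\gamma$ has offsets between $b_\gamma$ and $b_\gamma+2T+1$, so it can stop only at a sink of the same group.

Conversely, take a source and a sink of one group. Choose purchases in $[0,2]$ at the loose steps between them that add up to the difference of their offsets. The resulting levels are nonnegative in Phases 1 and 2 by our choice of $o_t$. They are nonnegative in Phase 3 by the order of the sinks. They are at most $V+n\le U$. Therefore every such choice is an admissible run.

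**Step 3: the cheapest points.** Give weight $1$ to every ladder source and sink. Give weight $\Lambda=2N(m+2)+4E$ to every buffer source and sink. Let $1/\lambda$ be the total weight of the sources. Fix each released variable $s_t$ or $z_t$ at $\lambda$ times its weight. This fixes $(x,s)$ and defines a subset $F'$ of $F$.

By Lemma 1, $F'$ consists of $\lambda$ times the combinations of admissible runs with these source and sink weights. We minimize cost over $F'$. The groups are independent, and each run used must be cheapest for its source and sink.

A cheapest run buys in increasing order of price. In the buffer for price $v$, it buys $2$ at every cheaper step and nothing at dearer steps. At steps of price $v$, it may buy any amounts in $[0,2]$ with average $1$.

Now consider ladder $i$. Let $h_\sigma\in\{0,\varepsilon\}$ be the relative offset of source $\sigma$. Let $H_\sigma$ be $h_\sigma$ plus twice the number of later steps of price $0$. Then $0\le H_\sigma\le2Z+1\le2M$, and
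$$H_{j+1}-H_j=2g^i_j\quad(j\le m),\qquad H_{m+2}-H_{m+1}=2-\varepsilon. \tag{5}$$

A cheapest run from $\sigma$ to sink $0$ buys $2M-h_\sigma$ at price $v_0$. A cheapest run from $\sigma$ to sink $j\ge1$ buys everything available below price $v_j$, and buys $2M-H_\sigma$ at price $v_j$. Thus, up to a constant, assigning source $\sigma(j)$ to sink $j$ for each $j$ costs
$$-v_0h_{\sigma(0)}-\sum_{j=1}^{m+1}v_jH_{\sigma(j)} .$$

Both $(v_j)$ and $(H_\sigma)$ are strictly increasing. Once $\sigma(0)$ is chosen, the rearrangement inequality forces the other sources to be assigned in increasing order. Among the high sources, $\sigma(0)=1$ is the unique best choice, because they all have $h_\sigma=\varepsilon$ and $v_1,\dots,v_{m+1}$ are positive. Only two assignments remain:
$$A:\ \sigma(0)=m+2,\ \ \sigma(j)=j\ \ (j\ge1);\qquad B:\ \sigma(0)=1,\ \ \sigma(j)=j+1\ \ (j\ge1).$$
Their costs are equal by (4) and (5). By Birkhoff's theorem, the optimal fractional assignments are exactly $\theta_iA+(1-\theta_i)B$ with $0\le\theta_i\le1$.

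Comparing the purchases under $A$ and $B$, we find that the total purchases of a cheapest point of $F'$ at the prices $v_0,\dots,v_{m+1}$ are
$$\text{const}+\lambda\sum_{i=1}^N\theta_i\,(\varepsilon,\ 2g^i_1,\ \dots,\ 2g^i_m,\ 2-\varepsilon). \tag{6}$$
These totals also determine the total at price $0$, because the sum of all purchases is constant on $F'$.

**Step 4: the section.** Let $Y^i$ be the following cheapest point. Ladder $i$ uses $A$ and the other ladders use $B$. Each run spreads its purchases at any one price evenly over the available steps. In particular, each buffer run buys $1$ at every step of its own price.

Consider the gain vector obtained from that of $Y^1$ by adding $2\lambda\Delta(d^i-d^1)$ at the window steps. By (6) and the definition of $g^i$, it has the same total at every price as the gain vector of $Y^i$. The two vectors differ by at most $\lambda\bigl(2N(m+2)+4E\bigr)=\lambda\Lambda$ in each entry.

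We can therefore attain this gain vector from $Y^i$ by changing only the purchases of each buffer at its own price. The result is another cheapest point $X^i\in F'$, and $X^1=Y^1$. By Lemma 1(c), the levels of $X^i$ and $X^1$ differ by $2\lambda(d^i-d^1)$ in the window and agree elsewhere.

Fix every variable except the window outputs at its value in $X^1$, and let $S$ be the resulting section. No equation defining $F$ involves a window output, so the whole section lies in $F'$. On it, cost equals a constant minus $c^\top q$, where $q$ denotes the window levels. Hence all $X^i$ maximize $c^\top p$ over $S$. This proves the inclusion, with $\mu=2\lambda\delta$.

Finally, suppose that all entries of $c$ are positive. Then $m=k+1$ and $v_j=\omega_j$ for $1\le j\le m$. Any maximizer is a cheapest point of $F'$, so it satisfies (6) for some $\theta$. No window step has price $v_0$, so the first coordinate of (6) is the same as for $X^1$. This gives $\sum_i\theta_i=1$.

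Exactly one window step has each of the prices $v_1,\dots,v_m$. Writing $q^1$ for the window levels of $X^1$, the next $m$ coordinates of (6) give
$$\Delta(q-q^1)=2\lambda\,\Delta\Bigl(\sum_i\theta_id^i-d^1\Bigr).$$
Since $\Delta$ is injective, $q\in q^1+2\lambda(Q-d^1)$. This proves equality. □

### 3.2 Facets and Separation

**Corollary 1.** *Fix $\ell$, $\delta$ and $\bar u>\ell+\delta$. For suitable $n$ and all $u\ge\bar u+n\delta$:*

*(a) any given nonempty rational polytope is affinely isomorphic to a face of a coordinate section of $\mathcal P_n$;*

*(b) any given nonzero $c\in\mathbb Z^k$ is the coefficient vector of $k$ consecutive production variables in a facet-defining inequality of $\mathcal P_n$.*

*Proof.* For (a), scale the vertices to be integral and append a coordinate that makes each coordinate sum zero. Apply Theorem 1 with $c=(1,\dots,1)$.

For (b), take $Q$ of dimension $k-1$ in the hyperplane $c^\top d=0$, and choose a point in the relative interior of $\bar p+\mu Q$. By linear programming duality, $c$ is a nonnegative combination of the window parts of the facet normals of $\mathcal P_n$ tight at this point. Each such part is constant on $Q$, and is therefore a multiple of $c$. At least one is a positive multiple. □

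**Corollary 2.** *Fix rational $\ell$, $\delta$ and $\bar u>\ell+\delta$. Given a rational capacity $u$ and a rational point $(p,x,s)$, deciding whether the point lies in $\mathcal P_n$ is P-complete under logarithmic-space reductions.*

*Proof.* The problem is in P because $\mathcal P_n$ has an explicit extended formulation of polynomial size (Knueven et al., 2018).

For hardness, we encode circuit evaluation by linear constraints, following Dobkin et al. (1979). Evaluating a circuit of NAND gates is P-complete (Greenlaw et al., 1995). For a gate $w$ with inputs $w',w''$, impose
$$0\le w\le1,\qquad w\ge1-w',\qquad w\ge1-w'',\qquad w\le2-w'-w''.$$
Fix the circuit inputs and require the output to be $1$. By induction over the gates, this system is feasible exactly when the circuit accepts.

Adding slacks gives a system $Aw=b$, $w\ge0$, with bounded integer entries. Every variable is at most $2$ in any solution. If $A$ has $N'$ columns, then feasibility is equivalent to $b/(2N')$ lying in the convex hull of these columns and zero.

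Append a coordinate that makes all coordinate sums zero. Call the resulting target $d^*$ and the resulting convex hull $Q$. Apply Theorem 1 with $c=(1,\dots,1)$, and shift the window levels of $X^1$ by $2\lambda(d^*-d^1)$. The shift preserves $c^\top p$, so the new point lies in $\mathcal P_n$ exactly when $d^*\in Q$.

The plan and this point are computed by counting and by arithmetic on rationals with polynomially bounded numerators and a polynomially bounded common denominator. This takes logarithmic space. □

Shortest and longest paths in acyclic networks can be computed in NC. Consequently, unless NC equals P, the polytopes in Corollary 2 have no complete description that is separated by path computations in polynomially many acyclic networks constructible in logarithmic space. The exponential families of Damcı-Kurt et al. (2016) are separated in this way.

## 4 Facets for a Fixed Generator

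The capacity in Theorem 1 grows with the horizon. We now fix all four parameters. The next lemma obtains facets from coincidences among runs.

**Lemma 2.** *Fix a plan and a linear function $f$ that is nonpositive on all admissible runs. Call an admissible run tight if $f$ vanishes on it. For any linear function $\pi$ vanishing on all tight runs, let $\pi_t$ be the coefficient of $q_t$ and put $W_t=\sum_{j\ge t}\pi_j$.*

*(a) If two sums of tight runs agree in $x$, $s$ and $q_1$, then their gains $\xi,\xi'$ satisfy $\sum_{t\text{ loose}}W_t(\xi_t-\xi'_t)=0$.*

*(b) Let $c\ne0$. Suppose that $(\pi_{t_1},\dots,\pi_{t_k})$ is a multiple of $c$ for every such $\pi$, and a nonzero multiple for $\pi=f$. Then some facet of $\mathcal P_n$ has a nonzero multiple of $c$ as its coefficients on $p_{t_1},\dots,p_{t_k}$.*

*Proof.* Part (a) follows from Lemma 1(c) and the identity
$$\sum_t\pi_tq_t=W_1q_1+\sum_{t\ge2}W_t(q_t-q_{t-1}).$$

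For (b), the set $G=\{X\in F:f(X)=0\}$ is a face of $\mathcal P_n$ containing zero and all tight runs. Its linear hull is the intersection of the facet hyperplanes containing it. Hence $f$ is a linear combination of their normals. Each normal is an eligible $\pi$, and at least one is nonzero on the chosen coordinates. □

### 4.1 Exponential Coefficients

**Theorem 2.** *Let $\ell+\delta<\bar u<u-\delta$, and put $\rho=1+\varepsilon\in(1,2]$. For every $k\ge1$ and every $n\ge(2\beta+6)k+|\beta-2|+2$, the polytope $\mathcal P_n$ has a facet in which $k$ production coefficients form a nonzero multiple of $(1,\rho,\dots,\rho^{k-1})$.*

*Proof.* Let $o_1=1$, and allow runs to operate in period 1. The plan has $k$ rounds. Each begins and ends with reference value $1$ and consists of the following $2\beta+6$ steps:

1. a low source at offset $0$;
2. a loose lift, immediately followed by a loose drop;
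3. $\beta$ rigid lifts, the last of which is a high source at offset $\varepsilon$, followed by $\beta$ rigid drops;
4. a second loose lift, a rigid drop, and a low sink at offset $0$.

After the last round, move rigidly to reference value $\beta-1$ and place a final high sink. Its offset is $\rho$. Any remaining steps are rigid.

Define $f$ as a net reward. A run receives $\rho^{i+1}$ for starting at either source of round $i$. It pays $\rho^{i+1}$ for stopping at the sink of round $i$, and it pays $\rho^i$ per unit gained at the loose drop of round $i$. There are no other terms.

To show that $f\le0$, put
$$\phi_i(h)=\min\{\rho^{i+1},\ \rho^i(\rho-h)^+\},\qquad \psi_i(h)=\min\{\rho^{i+1},\ \rho^{i+1}(\rho-h)^+\}.$$
These functions are nonincreasing, and $0\le\phi_i\le\psi_i\le\phi_{i+1}$. We claim that a run at offset $h$ has accumulated at most $\phi_i(h)$ during round $i$ before the high source, and at most $\psi_i(h)$ from that source until the next round.

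The claim holds for a run operating in period 1. It holds at the sources because $\phi_i(0)=\psi_i(\varepsilon)=\rho^{i+1}$. Loose lifts preserve it because they cannot increase the offset. The loose drop preserves it because $\phi_i$ is $\rho^i$-Lipschitz. The sink of round $i$ charges $\psi_i(0)$, and $\psi_k(\rho)=0$ at the final sink. Thus $f\le0$ on all admissible runs.

Let $\eta=\min\{1,U-V-1\}>0$. Before the final sink, we have $0\le o_t\le\beta$. Hence offsets in $[0,\rho+\eta]$ give levels in $[0,U]$, and all the runs below are admissible.

For any loose lift, there is a tight run that begins in period 1 at offset $\rho+\eta$, loses $\eta$ at that lift, and stops at the final sink. By Lemma 2(a), $W_t$ has a common value $W^*$ at all loose lifts.

For $i<k$, Table 2 lists four more tight runs.

**Table 2: Tight runs starting in round $i$.**

| Source | Only nonzero gain | Sink |
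|---|---|---|
| low | none | round $i$ |
| high | $1$ at the loose drop of round $i+1$ | final |
| low | $\rho$ at the loose drop of round $i$ | final |
| high | $-\varepsilon$ at the second loose lift of round $i$ | round $i$ |

The first two runs together use the same sources and sinks as the last two. Let $W^{(i)}$ be the value of $W_t$ at the loose drop of round $i$. Lemma 2(a) gives $W^{(i+1)}=\rho W^{(i)}-\varepsilon W^*$, or
$$W^*-W^{(i+1)}=\rho\,(W^*-W^{(i)}).$$
The quantity $W^*-W^{(i)}$ is the coefficient $\pi_t$ in the period between the two adjacent loose steps of round $i$. For $\pi=f$, it equals $\rho^i$. Lemma 2(b) completes the proof. □

**Example 1.** The generator in Example 1 of Damcı-Kurt et al. (2016) has $\ell=1$, $u=7$, $\bar u=4$ and $\delta=1$. Here $\beta=\rho=2$. On $10k+2$ periods, its two-sided polytope has a facet with production coefficients in the ratios $1:2:4:\dots:2^{k-1}$.

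The hypothesis $\bar u>\ell+\delta$ cannot be weakened. At or below the threshold, all facets follow the alternating pattern that appears in the three-period inequalities of Pan and Guan (2016).

**Proposition 1.** *If $\bar u\le\ell+\delta$, then every facet-defining inequality of $\mathcal P_n$ can be scaled so that its nonzero production coefficients are $\pm1$ and alternate in sign.*

*Proof.* See Appendix A. □

Thus, for a fixed generator with $u>\bar u+\delta$, the ratios of nonzero production coefficients in facets are bounded independently of $n$ if and only if $\bar u\le\ell+\delta$.

### 4.2 Arbitrary Coefficients

With more room on both sides of $\bar u$, one generator can carry out general arithmetic. We have not optimized the constant below.

**Theorem 3.** *Let $\ell+180\delta\le\bar u\le u-180\delta$. For every nonzero $c\in\mathbb Z^k$, there are a horizon $n=O\bigl(\sum_i\log(2+|c_i|)\bigr)$, periods $t_1<\dots<t_k$, and a facet of $\mathcal P_n$ whose coefficients on $p_{t_1},\dots,p_{t_k}$ form a nonzero multiple of $c$.*

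*Proof.* **Prices.** All loose steps are priced drops, arranged in blocks of four. The first block has prices $(0,1,0,1)$. Every later block has one of the following forms, where $w$ is a price in the preceding block:

- a *computing block* $(1-e,\ w,\ e,\ 2w-e)$, with $e\in\{0,1\}$ and $w\ne e$;
- an *output block* $(0,\ w,\ 0,\ 1)$, whose four drops are consecutive steps.

Every block contains the prices $0$ and $1$. Any other integer $w'$ equals $2w-e$ with $w=\lceil w'/2\rceil$ and some $e\in\{0,1\}$ different from $w$. Repeating this halving reaches $0$ or $1$ after $O(\log(2+|w'|))$ steps. Hence $O\bigl(\sum_i\log(2+|c_i|)\bigr)$ blocks suffice to produce output blocks with $w=c_1,\dots,c_k$, in that order.

**Gadgets.** Number the loose drops $1,2,\dots$, and let $v_j$ be the price of drop $j$. For each $j\ge5$, we add a gadget with base offset $b_j=-15j$. All sources and sinks are high.

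*Case 1: drop $j$ is not the last of a computing block.* Then $v_j=v_i$ for some drop $i$ in the preceding block. If that is the first block, take $i\le2$. Let $\nu\le6$ be the number of drops in these two blocks that are cheaper than $v_j$. Place a source at offset $b_j$ just before the preceding block. Place a sink at offset $b_j+2\nu+2$ just after the block of $j$.

Two of the cheapest runs buy $2$ at each cheaper drop and buy the last $2$ at drop $i$ or at drop $j$, respectively.

*Case 2: drop $j$ is the last of a computing block.* Drop $j-2$ has price $w$. The next two drops have prices $w^-<w<w^+$, in some order, with $w^-+w^+=2w$. Place an early source at offset $b_j$ just before drop $j-2$, and a late source at offset $b_j+1$ just after it. Place sinks at offsets $b_j+2$ and $b_j+4$ just after the block.

The cheapest runs make the following purchases at the prices $(w^-,w,w^+)$.

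| | sink $b_j+2$ | sink $b_j+4$ |
|---|---|---|
| early source | $(2,0,0)$ | $(2,2,0)$ |
| late source | $(1,0,0)$ | $(2,0,1)$ |

The two diagonal sums differ by $(1,-2,1)$, so they have equal cost.

**Independence of the gadgets.** The sinks of gadget $j$ have offsets between $b_j+2$ and $b_j+14$. A run from gadget $j$ cannot reach a sink of gadget $j'>j$, since that sink lies below $b_j$. A sink of gadget $j'<j$ has offset at least $b_j+17$. When it occurs, the run has passed at most eight loose drops and has offset at most $b_j+16$. Therefore each admissible run stays in its own gadget.

**Feasibility of the levels.** Let $I_r$ be the real interval $[b_{4r+8},b_{4r-4}]$, of length $180$. Consider the time from the beginning of block $r$ to the beginning of block $r+1$, with $r=0$ denoting the time before the first block. Only gadgets of blocks $r$, $r+1$ and $r+2$ are active then. Their offsets lie in $I_r$, at least one unit below its upper end.

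A high source or sink at offset $h$ requires $V-o_t$ to pass between $h$ and $h+1$. Choose $V-o_1$ integral, and begin block $r$ with $V-o_t=b_{4r}\in I_{r-1}\cap I_r$. We can then connect the events by $O(1)$ rigid steps per block while keeping $V-o_t\in I_r$. No rigid step is needed inside an output block. The level of a run at offset $h$ is $V+h-(V-o_t)$, which lies in $[V-180,V+180]\subseteq[0,U]$. Thus all the runs described above are admissible.

**The facet.** Assign rewards to the sources and sinks so that, for each pair in one gadget, their sum is the cost of a cheapest run between them. This is immediate in Case 1. In Case 2, it is possible because the diagonal costs agree. Let $f$ be reward minus cost. Then $f\le0$ on admissible runs, and all cheapest runs are tight.

Write $W^{(j)}$ for the value of $W_t$ at drop $j$. Lemma 2(a) gives $W^{(j)}=W^{(i)}$ in Case 1, and $W^{(j)}=2W^{(j-2)}-W^{(j-1)}$ in Case 2. The prices obey the same relations. By induction,
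$$W^{(j)}=W^{(1)}+(W^{(2)}-W^{(1)})v_j\qquad(j\ge5).$$

Let $t_i$ be the period between the first two drops of the output block for $c_i$. Then $\pi_{t_i}=(W^{(1)}-W^{(2)})c_i$. For $\pi=f$, this coefficient equals $c_i$. Lemma 2(b) applies. □

## 5 Conclusion

The condition $\bar u\le\ell+\delta$ marks an exact boundary for the two-sided ramping polytope. When it holds, all facets have alternating unit production coefficients. When it fails by any amount, sections realize all rational polytopes as faces once the capacity and horizon are large enough. Exponential coefficients already occur for every such fixed generator with $u>\bar u+\delta$. Any complete description in the original variables must contain these inequalities, even though polynomial extended formulations exist.

Our constructions use both ramping directions, and we make no claim about either one-sided polytope alone. Coefficient growth remains open when $\bar u>\ell+\delta$ and $u\le\bar u+\delta$. We also do not know which smaller fixed generators admit every integer coefficient pattern.

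## A Proof of the Alternating Property for Small Start-Up Limits

*Proof of Proposition 1.* We use the standard uncrossing technique. For an interval $I$ of periods, let $R_I\subset\mathbb R^n$ be the polytope of level vectors of runs on $I$. Let $C$ be the cone generated by all runs. A point of $C$ is represented by weights $\lambda_I\ge0$ and one run on each interval $I$.

**Reduction to the cone.** The total weight of intervals meeting $\{t-1,t\}$ is $x_{t-1}+s_t$. The constraints $x_{t-1}+s_t\le1$ therefore have an interval matrix in the variables $\lambda_I$, and this matrix is totally unimodular. Their nonnegative integral solutions select intervals separated by idle periods. It follows that
$$\mathcal P_n=C\cap\{x_{t-1}+s_t\le1:\ t=2,\dots,n\}.$$
Hence a facet inequality of $\mathcal P_n$ with production coefficient vector $c\ne0$ also defines a facet of $C$.

**Uncrossing.** Since $V\le1$, the level vector of a run satisfies $|q_t-q_{t-1}|\le1$ at every step, including its start-up and shut-down. Consider runs on $I=[a,b]$ and $J=[a',b']$ with $a<a'\le b<b'$. The coordinatewise maximum of their level vectors lies in $R_{I\cup J}$, and the minimum lies in $R_{I\cap J}$.

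Replacing equal weights of the two runs by these new runs preserves $(q,x,s)$ and increases $\sum_I\lambda_I|I|^2$. Choose a representation that maximizes this sum, which exists by compactness. Then any two intersecting intervals of positive weight are nested.

Such weights are determined by $(x,s)$. The weight of intervals containing one period $a$ is $x_a$. For $a<b$, we claim that the weight of intervals containing $[a,b]$ is $\min_{a<t\le b}y_t$. It is at most this minimum, because $y_t$ is the weight of intervals containing $\{t-1,t\}$.

If every positive-weight interval containing $a$ also contains $b$, then equality is attained at $t=a+1$. Otherwise, let $J$ be the largest positive-weight interval containing $a$ but not $b$, and let $t-1$ be its last period. Every positive-weight interval containing $\{t-1,t\}$ strictly contains $J$, and hence contains $[a,b]$. This proves the claim. Inclusion–exclusion now determines each $\lambda_I$.

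**Facet normals.** The section of $C$ at fixed $(x,s)$ is therefore a Minkowski sum $\sum_I\lambda_IR_I$ with fixed weights. Each $R_I$ is defined by bounds on coordinates and on differences of consecutive coordinates. Its edges are thus parallel to incidence vectors of intervals, and the same holds for the Minkowski sum.

Take the section through a relative interior point of the given facet. Since $c\ne0$, this section is $n$-dimensional and has a facet with normal $c$. Thus $c$ is orthogonal to $n-1$ linearly independent interval vectors.

Put $W_t=\sum_{j\ge t}c_j$ for $t=1,\dots,n+1$. We obtain $n-1$ independent equations of the form $W_a=W_{b+1}$. They form a forest with two components on $n+1$ nodes, so $W$ takes exactly two values. The nonzero differences $c_t=W_t-W_{t+1}$ consequently have equal magnitude and alternate in sign. □
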